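\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\N{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cO{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\tG{\tilde G}
\def\tg{\tilde g}
\def\disc{{\rm disc}}

\begin{document}

\title[Recovering a shape from marginal moments]{Recovering a nonsingular
algebraic shape from its marginal moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G\subset\R^n$, $n\geq2$, be a bounded region cut out by a hypersurface of
degree $d\geq3$ that is smooth over $\C$ and transversal to the hyperplane at
infinity. We prove that, among all bounded regions cut out by hypersurfaces of
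degree at most $d$, (a) the marginal in almost any single direction determines
$G$ up to a volume-preserving affine shear, and (b) the marginals in almost any
$n+1$ directions determine $G$. For almost every hypersurface the $n$ coordinate
marginals suffice. Only finitely many exact moments of each marginal are needed.
\end{abstract}

\maketitle

\section{Introduction}

A basic question in shape reconstruction is which moments of the Lebesgue measure
on a set suffice to recover the set exactly. In the plane there are answers for
polygons \cite{polygon} and for quadrature domains \cite{quad}. In $\R^n$, Gravin
et al.\ \cite{gravin} recover a convex polytope from the moments of its marginals
in $n+1$ directions in general position. For curved shapes, Lasserre and Putinar
\cite{laspu} recover an algebraic boundary of degree $d$ from \emph{all} moments
of order at most $3d$. To obtain those as linear combinations of marginal moments
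takes $\binom{3d+n-1}{n-1}$ directions. From the $n$ coordinate marginals alone,
Lasserre \cite{lasserre} computes the smallest box around a compactly supported
measure.

We ask how much more these few marginals contain when the measure is the Lebesgue
measure on a set with a curved algebraic boundary. The answer is that, typically,
they contain the whole set.

{\bf Contribution.}
Let $G\subset\R^n$, $n\geq2$, be a union of bounded components of $\{g\neq0\}$,
where $g$ has degree $d\geq3$ and the complex hypersurface $\{g=0\}$ is smooth and
transversal to the hyperplane at infinity. We compare $G$ with all sets defined in
the same way by polynomials of degree at most $d$, singular or not.

(a) For almost every direction, \emph{one} marginal determines $G$ up to the affine
maps that preserve volume and the observed coordinate (Theorem \ref{th-main}). No
marginal can detect those maps. If $d>n$, it is enough that an explicit univariate
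discriminant has simple roots.

(b) Almost any $n+1$ marginals determine $G$, whatever its degree. For almost every
$g$, the $n$ coordinate marginals do (Corollary \ref{cor-n}). Fewer than $n$
marginals never suffice.

(c) In (a) and (b) each marginal may be replaced by its moments up to an order that
depends only on $n$ and $d$. The order $9d(d-1)^{2n-2}$ is enough if the competing
set also satisfies the discriminant condition (Theorem \ref{th-finite}).

These results concern exact data, and no numerical stability is claimed. Unlike
\cite{laspu}, they need the boundary of $G$ to be nonsingular.

The two end points computed in \cite{lasserre} are branch points of the analytic
continuation of the marginal density. In a general direction there are
$d(d-1)^{n-1}$ branch points, one for each complex tangent hyperplane orthogonal to
that direction. Their positions do not determine the hypersurface: there are $40$
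classes of plane cubics with the same general branch points, and $120$ classes of
quartics with the branch points of a general quartic; see Agostini et al.\
\cite{branch}. Our main observation is that the monodromy of the density also
determines the complex \emph{points of tangency}, up to an affine map. The
polynomial $g$ is then the solution of a linear system.

Several tools are borrowed. Picard--Lefschetz theory was applied to volumes of
sections by Vassiliev \cite{vassiliev}, to show that they are not algebraic. Lairez
et al.\ \cite{lairez} use the differential equations of the same functions for the
direct problem of computing volumes. The determinant argument in Proposition
\ref{prop-periods} adapts one that is known for Abelian integrals
\cite{gavrilov,varchenko}, as does the Wronskian argument in Theorem
\ref{th-finite} \cite{mardesic}. Theorem \ref{th-main} resembles the generic
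Torelli theorems of Donagi \cite{donagi} and Voisin \cite{schiffer}. Their proofs
use the variation of periods under all deformations of a hypersurface, whereas we
are given one function of one variable, and we do not rely on them.

\section{Notation and definitions}

Throughout, $n\geq2$ and $d\geq3$, and
\[m:=n-1,\qquad b:=(d-1)^m,\qquad \nu:=d(d-1)^m.\]
Points of $\R^n$ or $\C^n$ are written $z=(t,x)$ with $x=(x_1,\ldots,x_m)$. Let
$\cP$ be the space of complex polynomials in $z$ of degree at most $d$. The
homogeneous part of degree $d$ of a polynomial $f$ is denoted by $f_d$. A polynomial
$f$ of degree $d$, in any number of variables, is \emph{nonsingular} if $f$ and
$\nabla f$ have no common complex zero and $\nabla f_d$ has no complex zero except
the origin. This holds outside a proper algebraic set of polynomials.

\medskip
\paragraph{{\bf Shapes and marginals}}
A \emph{shape bounded by} a real polynomial $g$ is a nonempty union $G$ of bounded
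connected components of $\{z\in\R^n:g(z)\neq0\}$. It has \emph{degree at most $d$} if
$\deg g\leq d$. Its \emph{marginal} in the direction $u\in\R^n\setminus\{0\}$ is the
image under $z\mapsto\langle u,z\rangle$ of the Lebesgue measure on $G$. The
marginal moments are
\[y_k(G,u):=\int_G\langle u,z\rangle^k\,dz,\qquad k\in\N.\]
A \emph{$u$-shear} is a real affine map $T$ with $|\det T|=1$ and
$\langle u,Tz\rangle=\langle u,z\rangle$ for all $z$. When $u$ is fixed, we use linear
coordinates in which $\langle u,z\rangle=t$. The marginal then has the density
\[A(t):={\rm vol}_m\{x:(t,x)\in G\}.\]

\medskip
\paragraph{{\bf Lefschetz directions}}
Let $\disc$ be the discriminant of forms of degree $d$ in $n$ variables
\cite{gkz}. It is an irreducible polynomial in the coefficients, and it is
multiplied by $\lambda^\nu$ when one variable is multiplied by $\lambda$. For
$g\in\cP$ put
\[F_t(x_0,x):=x_0^d\,g(t,x/x_0),\qquad \Delta_g(t):=\disc(F_t).\]
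Rescaling $x_0$ shows that $\deg\Delta_g\leq\nu$ and that the coefficient of $t^\nu$
is $\disc(g_d)$. We call $g$ \emph{Lefschetz} if $\Delta_g$ has degree $\nu$ and
simple roots. A direction $u$ is \emph{Lefschetz for $g$} if this holds in
coordinates with $t=\langle u,z\rangle$.

If $g$ is nonsingular, all directions outside a proper algebraic set are Lefschetz.
Indeed, the dual of the projective closure of $\{g=0\}$ is a hypersurface of degree
$\nu$. It misses the point that represents the hyperplane at infinity. Pencils of
parallel hyperplanes are the lines through that point, and a general such line meets
the dual in $\nu$ distinct points.

For the rest of this section let $g$ be Lefschetz, and let
$\Sigma=\{t_1,\ldots,t_\nu\}$ be the set of roots of $\Delta_g$. The curve
$t\mapsto F_t$ crosses $\{\disc=0\}$ transversally, at smooth points. At a smooth
point of $\{\disc=0\}$ the form has exactly one singular point in $\PP^m$, and the
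tangent hyperplane consists of the forms that vanish there \cite[Chapter 1]{gkz}.
Since $x_0$ divides $\partial_tF_t$, the singular point of $F_{t_j}$ has
$x_0\neq0$. Hence
\[Z:=\{z\in\C^n:\ g(z)=0,\ \nabla_xg(z)=0\}=\{p_1,\ldots,p_\nu\},\]
where $p_j$ has first coordinate $t_j$. The B\'ezout number of this system is $\nu$.
By the refined B\'ezout theorem \cite[\S12.3]{fulton}, the solutions are simple and
there are none at infinity. That is,
\begin{equation}\label{morse}
\partial_tg(p_j)\neq0,\qquad \det\nabla_x^2g(p_j)\neq0,
\end{equation}
and $g_d,\nabla_xg_d$ have no common zero except $0$. In particular $g$,
$g_d(1,\cdot)$ and $g(t,\cdot)$, for $t\notin\Sigma$, are nonsingular.

\medskip
\paragraph{{\bf Cycles}}
We recall some classical facts; see \cite{agv,lamotke} and
\cite[Chapters 2, 3]{voisin}. The zero sets of the nonsingular polynomials of degree
$d$ on $\C^k$ form a locally trivial fibration. Each is homotopy equivalent to a
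wedge of $(d-1)^k$ spheres of dimension $k-1$.

Put $X:=\{g=0\}\subset\C^n$ and $X_t:=\{x\in\C^m:g(t,x)=0\}$. Fix $t_0\notin\Sigma$
and simple paths from $t_0$ to $t_1,\ldots,t_\nu$ that meet only at $t_0$. The reduced
homology
\[H:=\tilde H_{m-1}(X_{t_0};\Q)\]
has dimension $b$. The $j$th path defines a vanishing cycle $\delta_j\in H$ and a loop
around $t_j$, whose monodromy is
\begin{equation}\label{pl}
M_j\gamma=\gamma\pm(\gamma\cdot\delta_j)\,\delta_j.
\end{equation}
The intersection number $\delta_j\cdot\delta_j$ is $\pm2$ for odd $m$ and $0$ for even
$m$. Up to homotopy, $X$ is obtained from $X_{t_0}$ by attaching $m$-cells along the
$\delta_j$. Since $\tilde H_{m-1}(X)=0$, the $\delta_j$ span $H$.

The images $\bar\delta_j$ of the $\delta_j$ in the homology of the projective closure
of $X_{t_0}$ have the same intersection numbers. They are conjugate up to sign under
the monodromy. Their span, the vanishing homology, is nonzero because $d\geq3$, and
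the intersection form is nondegenerate on it.

\medskip
\paragraph{{\bf Periods}}
Let $\eta:=x_1\,dx_2\wedge\cdots\wedge dx_m$. Let $\omega:=dx/d_xg$ be the
Gelfand--Leray form on $X_t$, defined by $d_xg\wedge\omega=dx$. For $\gamma\in H$,
transported to $\gamma(t)$ in $X_t$, and for a complex polynomial $P(t,x)$, put
\[V_\gamma(t):=\int_{\gamma(t)}\eta,\qquad I^P_\gamma(t):=\int_{\gamma(t)}P\,\omega.\]
These belong to the space $\cO$ of germs at $t_0$ that continue analytically along all
paths in $\C\setminus\Sigma$. They satisfy
\begin{equation}\label{deriv}
\frac{d}{dt}V_\gamma=-I^{\partial_tg}_\gamma.
\end{equation}
An estimate near $t_j$ always refers to continuation along the $j$th path, and is
uniform in every sector of finite opening. One has
\begin{align}
I^P_{\delta_j}(t)&=(t-t_j)^{m/2-1}\bigl(c_jP(p_j)+O(|t-t_j|)\bigr),\label{loc1}\\
I^P_\gamma(t)&=O(|t-t_j|^{-1/2})\qquad(\gamma\in H),\label{loc2}
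\end{align}
where $c_j\neq0$ does not depend on $P$.

Both are standard consequences of the Morse lemma \cite[Chapters 10--12]{agv}. By
\eqref{morse} one may write $g=\sum w_i^2-\kappa(t)$ near $p_j$, where $\kappa$ has a
simple zero at $t_j$. Then $\delta_j$ is the sphere $\sqrt\kappa\,S^{m-1}$, which gives
\eqref{loc1}. For $m\geq2$, the part of a cycle near $p_j$ is a combination of this
sphere and of the cell $w=\sqrt\kappa\,(\cosh s,i\theta\sinh s)$, $s\geq0$,
$\theta\in S^{m-2}$, on which $|\omega|$ has integral $O(\log(1/|\kappa|))$. For $m=1$
one has $\omega=O(|\kappa|^{-1/2})$. This gives \eqref{loc2}.

Finally, as $t\to\infty$ the rescaled fibre $t^{-1}X_t$ tends to the nonsingular
hypersurface
\[Y:=\{x\in\C^m:\ g_d(1,x)=0\}.\]
So the monodromy at infinity is trivial, and the periods are meromorphic there, with
\begin{equation}\label{infty}
V_\gamma(t)=O(|t|^m),\qquad I^P_\gamma(t)=O(|t|^{\deg P+m-d}).
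\end{equation}
We shall use Grothendieck's theorem \cite{groth}: every complex cohomology class of a
smooth affine variety, such as $Y$, is represented by a polynomial differential form.

\section{Main result}

\begin{thm}\label{th-main}
Let $n\geq2$, and let $g$ be a real nonsingular polynomial of degree $d\geq3$ on
$\R^n$. There is a set $U_g\subset\R^n$ of Lefschetz directions, whose complement has
measure zero, with the following property. Let $u\in U_g$, let $G$ be a shape bounded
by $g$, and let $\tG$ be any shape of degree at most $d$. Then $G$ and $\tG$ have the
same marginal in the direction $u$ if and only if $\tG=TG$ for some $u$-shear $T$.

If $d>n$, one may take for $U_g$ the set of all Lefschetz directions.
\end{thm}

The ``if'' part is clear, and the converse is proved in \S\ref{sec-proof}. We begin by
reducing the recovery of $g$ to that of the finite set $Z$.

\begin{lem}\label{lem-points}
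Let $g$ be Lefschetz. Then $Z$ lies in no affine hyperplane. If $f\in\cP$ and both $f$
and $\nabla_xf$ vanish on $Z$, then $f$ is a constant multiple of $g$.
\end{lem}
\begin{proof}
The homogenizations of $g,\partial_{x_1}g,\ldots,\partial_{x_m}g$ cut out $Z$ as a
reduced complete intersection in $\PP^n$, so they generate its homogeneous ideal. Their
degrees are at least $d-1\geq2$, which proves the first claim. It also follows that
$f=\lambda g+\sum_k\ell_k\,\partial_{x_k}g$, with $\lambda\in\C$ and affine functions
$\ell_k$. On $Z$ we get $0=\nabla_xf=(\nabla_x^2g)\,\ell$. By \eqref{morse} each $\ell_k$
vanishes on $Z$, and so $\ell_k=0$.
\end{proof}

\subsection{The branches of the marginal density}

Let $R:=\{\gamma\in H:\gamma\cdot\delta_j=0\text{ for all }j\}$. By \eqref{pl}, the
monodromy fixes every element of $R$.

\begin{lem}\label{lem-irred}
Let $g$ be Lefschetz. No $\delta_j$ belongs to $R$, and every monodromy invariant
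subspace $W\neq H$ of $H$ is contained in $R$.
\end{lem}
\begin{proof}
The $\bar\delta_j$ are conjugate up to sign and span a nonzero space on which the
intersection form is nondegenerate. So none of them is orthogonal to that space, and
$\delta_j\notin R$.

Let $W$ be invariant with $W\not\subset R$, and put $J:=\{j:\delta_j\in W\}$. By
\eqref{pl}, $J$ is nonempty and $\delta_j\cdot\delta_k=0$ for $j\in J$, $k\notin J$. Hence
the span of the $\bar\delta_j$, $j\in J$, is invariant. By conjugacy it is the whole
vanishing homology. An index $k\notin J$ would then have $\delta_k\in R$. So $W$ contains
all the $\delta_j$, and $W=H$.
\end{proof}

\begin{lem}\label{lem-low}
Let $g$ be real and Lefschetz. Let $\chi\neq0$ be a real linear combination of indicator
functions of bounded components of $\{g\neq0\}$, and let $a$ be the minimum of $t$ on the
support of $\chi$. Then $a\in\Sigma$. For $t$ slightly larger than $a$, the function
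$\chi(t,\cdot)$ is a nonzero constant times the indicator of a topological ball, whose
boundary is the cycle that vanishes as $t\downarrow a$.
\end{lem}
\begin{proof}
Let $p$ be a point of the support with $t=a$. It cannot be interior to a component, so
$g(p)=0$. The smooth real hypersurface $\{g=0\}$ divides a small neighbourhood of $p$ into
two parts, and $\chi$ is a nonzero constant on one of them. That part lies in
$\{t\geq a\}$. Hence $\chi=0$ on the other part, and $p$ is a local minimum of $t$ on the
hypersurface. So $p\in Z$. As the $t_j$ are distinct, $p$ is the only point of the
support with $t=a$. The minimum is nondegenerate by \eqref{morse}, and the Morse lemma
gives the result.
\end{proof}

Let now $G$ be a shape bounded by a real Lefschetz polynomial $g$, and let $a$ be the left
end point of the support of its marginal. Take $t_1=a$, take $t_0$ slightly larger than
$a$, and take the segment between them as the first path. By Lemma \ref{lem-low} and
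Stokes' formula, $A=\pm V_{\delta_1}$ near $t_0$. Define
\[\Lambda:=\text{the $\Q$-span in $\cO$ of all analytic continuations of this germ}.\]
By Lemma \ref{lem-irred} the orbit of $\delta_1$ spans $H$. So $V:\gamma\mapsto V_\gamma$
maps $H$ onto $\Lambda$. Its kernel $K$ is invariant, and $V_{\delta_j}\neq0$ for all $j$ by
\eqref{morse}, \eqref{deriv} and \eqref{loc1}. Using Lemma \ref{lem-irred} again, and
writing $M_j$ also for continuation around $t_j$, we get
\begin{equation}\label{lambda}
\Lambda\simeq H/K,\qquad K\subset R,\qquad (M_j-1)\Lambda=\Q\,V_{\delta_j}\neq0.
\end{equation}
In particular, every point of $\Sigma$ is a branch point of some continuation of $A$.

The cycles in $K$ are not seen by the marginal. We shall need the condition
\begin{equation}\label{good}
I^P_\gamma=0\quad\text{for all $\gamma\in K$ and all affine $P$}.
\end{equation}
It depends only on $g$ and on the direction. We define $U_g$ to be the set of Lefschetz
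directions that satisfy it.

\begin{lem}\label{lem-good}
Let $g$ be real and nonsingular. If $d>n$, every Lefschetz direction belongs to $U_g$. For
every $d\geq3$, almost every direction has $K=0$, and so belongs to $U_g$.
\end{lem}
\begin{proof}
Let $\gamma\in K$ and let $P$ be affine. Since $\gamma\in R$, the function $I^P_\gamma$ is
single valued. It is entire by \eqref{loc2}, and it is $O(|t|^{n-d})$ by \eqref{infty}. So
it vanishes if $d>n$.

For the second claim it suffices to work near one Lefschetz direction, say $(1,0)$. For the
direction $(1,v)$ use the coordinates $(t+\langle v,x\rangle,x)$. The limit of the rescaled
fibres is then
\[Y_v:=\{x:\ g_d(1-\langle v,x\rangle,x)=0\},\]
where $\langle v,x\rangle=\sum v_ix_i$. These hypersurfaces form a trivial fibration over a
small ball $B\subset\C^m$ centred at $0$. For $\gamma\in\tilde H_{m-1}(Y_0;\Q)$ let
$W_\gamma(v)$ be the integral of $\eta$ over the corresponding cycle of $Y_v$. It is
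holomorphic on $B$, and it is the coefficient of $t^m$ at infinity of the corresponding
period $V$ in the direction $(1,v)$. Thus $K=0$ in that direction if $W_\gamma(v)\neq0$ for
all $\gamma\neq0$. There are only countably many $\gamma$, so it is enough to show that
$W_\gamma\not\equiv0$ for $\gamma\neq0$.

Write $\gamma=\partial C$ for a compact $m$-chain $C$ in $\C^m$. For small $v$, the map
$x\mapsto x/(1+\langle v,x\rangle)$ takes $\gamma$ into $Y_v$, and its Jacobian is
$(1+\langle v,x\rangle)^{-n}$. Hence
\[W_\gamma(v)=\int_C\frac{dx}{(1+\langle v,x\rangle)^n}.\]
The coefficient of $v^\alpha$ is a nonzero multiple of $\int_Cx^\alpha dx$. If all these
vanish, then by Stokes' formula every polynomial $(m-1)$-form has integral zero over
$\gamma$. By Grothendieck's theorem, $\gamma=0$.
\end{proof}

\subsection{Characterizing the periods by their growth}

A \emph{section} is a $\Q$-linear map $\varphi:H\to\cO$, $\gamma\mapsto\varphi_\gamma$, such
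that continuation around $t_j$ takes $\varphi_\gamma$ to $\varphi_{M_j\gamma}$, for all $j$
and $\gamma$. It is \emph{admissible of order $k\in\N$} if, for all $j$ and $\gamma$,
\begin{align}
&\varphi_\gamma=O(|t-t_j|^{-1/2}),\qquad
\varphi_{\delta_j}=O(|t-t_j|^{m/2-1})&&\text{near }t_j,\label{adm1}\\
&\varphi_\gamma=O(|t|^{k+m-d})&&\text{near }\infty.\label{adm2}
\end{align}

\begin{prop}\label{prop-periods}
Let $g$ be Lefschetz. The admissible sections of order $k$ are exactly the sections $I^P$
with $\deg P\leq k$.
\end{prop}
\begin{proof}
Such an $I^P$ is admissible by \eqref{loc1}--\eqref{infty}. For the converse put
$f:=g_d(1,\cdot)$ and $h:=f_d=g_d(0,\cdot)$. The algebra
$\C[x]/(\partial_1h,\ldots,\partial_mh)$ has Hilbert series $(1+s+\cdots+s^{d-2})^m$. Let
$x^\alpha$, $\alpha\in\mathcal B$, be a monomial basis of it. Then $|\mathcal B|=b$, the
mean of $|\alpha|$ is $m(d-2)/2$, and so
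\begin{equation}\label{sum}
\sum_{\alpha\in\mathcal B}(|\alpha|+m-d)=\nu\,(m/2-1).
\end{equation}

\emph{Step 1: the forms $x^\alpha dx/df$, $\alpha\in\mathcal B$, are a basis of
$\tilde H^{m-1}(Y;\C)$.}
This space has dimension $b$ and is spanned by the forms $P\,dx/df$, $P\in\C[x]$. So it
suffices to reduce each $P$ to the span of the $x^\alpha$, by induction on the degree. Write
the top homogeneous part of $P$ as $\sum c_\alpha x^\alpha+\sum_iQ_i\partial_ih$, with $Q_i$
homogeneous of degree $q$. Euler's identity gives
\[(m+q-1)\sum_iQ_i\partial_ih=d\cdot h\sum_i\partial_iQ_i
+\sum_{i,l}(\partial_ih\,\partial_l-\partial_lh\,\partial_i)(x_lQ_i).\]
Replace $h$ by $f$ on the right. This changes only terms of lower degree. The first term now
vanishes on $Y$, and the second gives an exact form when multiplied by $dx/df$. So the degree
of $P$ can be lowered, unless $m=1$ and $q=0$. In that case $Q_1f'\,dx/df$ is a constant,
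which is zero in reduced cohomology, and the degree can again be lowered.

Fix a basis $\gamma_1,\ldots,\gamma_b$ of $H$. Rescaling the fibres, Step 1 shows that
\begin{equation}\label{limit}
\bigl(t^{-(|\alpha|+m-d)}I^{x^\alpha}_{\gamma_i}(t)\bigr)_{\alpha,i}
\quad\text{tends to an invertible matrix as }t\to\infty.
\end{equation}

\emph{Step 2: if the sections $\varphi^1,\ldots,\varphi^b$ satisfy \eqref{adm1}, then
$\det(\varphi^l_{\gamma_i})=O(|t-t_j|^{m/2-1})$ near $t_j$.}
A change of basis multiplies the determinant by a constant. The orthogonal $\delta_j^\perp$ is
a hyperplane of $H$, by Lemma \ref{lem-irred}. For $\gamma\in\delta_j^\perp$ the function
$\varphi^l_\gamma$ is single valued near $t_j$, hence holomorphic at $t_j$ by \eqref{adm1}.
If $m$ is odd, use a basis of $\delta_j^\perp$ together with $\delta_j$. If $m$ is even, use a
basis of $\delta_j^\perp$ that contains $\delta_j$, together with a cycle $\gamma$ such that
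$M_j\gamma=\gamma+\delta_j$. A column operation replaces $\varphi^l_\gamma$ by
\[\varphi^l_\gamma-\frac{\log(t-t_j)}{2\pi i}\,\varphi^l_{\delta_j},\]
which is single valued, hence holomorphic. In both cases the column of $\delta_j$ is
$O(|t-t_j|^{m/2-1})$ and the other columns are bounded.

\emph{Step 3.}
Let $D:=\det(I^{x^\alpha}_{\gamma_i})$. Since $\det M_j=\pm1$, the function
$D^2\Delta_g^{2-m}$ is single valued. It is entire by Step 2. By \eqref{sum} and \eqref{limit}
it has a finite nonzero limit at infinity. Therefore
\[D^2=c\,\Delta_g^{m-2},\qquad c\neq0.\]
Let $\varphi$ be admissible of order $k$. By Cramer's rule
$\varphi=\sum_\alpha q_\alpha(t)\,I^{x^\alpha}$, where $q_\alpha$ is a quotient of two
determinants with the same monodromy. So $q_\alpha$ is single valued and holomorphic on
$\C\setminus\Sigma$. By Step 2 and the formula for $D$, it is bounded near each $t_j$. By
\eqref{adm2} and \eqref{limit}, it is $O(|t|^{k-|\alpha|})$ at infinity. Thus $q_\alpha$ is a
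polynomial of degree at most $k-|\alpha|$, and $\varphi=I^P$ with
$P=\sum_\alpha q_\alpha(t)x^\alpha$.
\end{proof}

\subsection{Excluding degenerate competitors}

Nothing is assumed in Theorem \ref{th-main} about the polynomial that bounds $\tG$, except its
degree. We now show that the presence of $\nu$ branch points forces it to be Lefschetz.

\begin{lem}\label{lem-few}
Let $f\in\cP$ be not Lefschetz. There is a set $\Sigma_f\subset\C$ of at most $\nu-1$ points with
the following property. Suppose that $\nabla_xf\neq0$ on $\{f(t_0,\cdot)=0\}$, and let $\gamma(t)$
be a compact $(m-1)$-cycle in $\{f(t,\cdot)=0\}$ that varies continuously with $t$ near $t_0$. Then
$\int_{\gamma(t)}\eta$ continues analytically along every path in $\C\setminus\Sigma_f$ that starts
near $t_0$.
\end{lem}
\begin{proof}
Regard $\PP^\nu$ as the space of nonzero polynomials in $t$ of degree at most $\nu$, up to a factor.
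Those with fewer than $\nu$ distinct roots form a hypersurface $\mathcal D$. The polynomials
$g\in\cP$ that are not Lefschetz therefore form a hypersurface $\mathcal N\subset\cP$. The
coefficients of $1$ and of $t^\nu$ in $\Delta_g$ are irreducible polynomials in $g$, and only the
first involves $g(0)$. So $\{g:\Delta_g\equiv0\}$ has codimension at least $2$, and the $g$ with
$\Delta_g\not\equiv0$ are dense in $\mathcal N$.

Let $\Gamma\subset\cP\times\PP^\nu$ be the closure of the graph of $g\mapsto[\Delta_g]$. The
projection of $\Gamma\cap(\cP\times\mathcal D)$ to $\cP$ is closed and contains a dense subset of
$\mathcal N$. Hence $(f,[\Delta])\in\Gamma$ for some $[\Delta]\in\mathcal D$. Let $\Sigma_f$ be the
set of roots of $\Delta$. The variety $\Gamma$ is irreducible. By curve selection there is thus a
holomorphic curve $\varepsilon\mapsto f_\varepsilon\in\cP$ such that $f_0=f$, $f_\varepsilon$ is
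Lefschetz for $\varepsilon\neq0$, and $[\Delta_{f_\varepsilon}]\to[\Delta]$ as $\varepsilon\to0$.

The cycle deforms into $\{f_\varepsilon(t,\cdot)=0\}$ for $(t,\varepsilon)$ near $(t_0,0)$, and the
integral $V(t,\varepsilon)$ of $\eta$ over it is holomorphic there. Fix a path in
$\C\setminus\Sigma_f$. If $\rho>0$ is small, no $\Delta_{f_\varepsilon}$ with $|\varepsilon|=\rho$
vanishes near the path. So $V(\cdot,\varepsilon)$ continues along it, continuously in
$\varepsilon$. The formula
\[V(t,0)=\frac1{2\pi i}\int_{|\varepsilon|=\rho}V(t,\varepsilon)\,\frac{d\varepsilon}{\varepsilon}\]
then continues $V(\cdot,0)$.
\end{proof}

\begin{prop}\label{prop-comp}
Let $G$ be a shape bounded by a real Lefschetz polynomial $g$, and let $\tG$ be a shape bounded by
a real polynomial $\tg\in\cP$. If $G$ and $\tG$ have the same marginal in $t$, then $\tg$ is
Lefschetz and $\Delta_{\tg}$ has the same roots as $\Delta_g$.
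\end{prop}
\begin{proof}
Since $\tG$ is bounded, $\tg$ depends on $x$. By generic triviality \cite{verdier}, the map
$(t,\tg):\C^n\to\C^2$ is a submersion and a locally trivial fibration over the complement of an
algebraic curve. Enlarging the curve, write it as $\{c\,q(t,c)=0\}$ with $q(t,0)\not\equiv0$. Let $E$
be the finite set of roots of $q(\cdot,0)$. We may assume that $t_0\notin E$.

Consider the integral of $\eta$ over a cycle in the fibre over $(t,c)$. For $t$ near any fixed path
in $\C\setminus E$ and for small $c\neq0$, the regularity and monodromy theorems
\cite{deligne,nilsson} give it a unique convergent expansion
\begin{equation}\label{nil}
\sum_{\rho,l}w_{\rho,l}(t)\,c^\rho(\log c)^l.
\end{equation}
Here $l\in\N$ is bounded, $\rho$ runs through finitely many progressions $\rho_0+\N$ with
$\rho_0\in\Q$, and the $w_{\rho,l}$ are holomorphic. Continuing the integral in $t$ continues each
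coefficient.

For real $t$ near $t_0$ and small $c>0$, let $V_\pm(t,c)$ be the volume of
\[\{x\in\R^m:\ (t,x)\in\tG,\ \pm\tg(t,x)>c\}.\]
The boundary of this set is a smooth compact cycle in the fibre over $(t,\pm c)$. So $V_\pm$ has an
expansion \eqref{nil}. It has a finite limit as $c\downarrow0$, so only the term $w_{0,0}$ and terms
with $\rho>0$ occur. The limit is therefore unchanged when $c$ is continued to $e^{i\pi}c$. Put
\[W(t,c):=V_+(t,c)+V_-(t,e^{i\pi}c).\]
This is the integral of $\eta$ over a single cycle in the fibre over $(t,c)$. Its coefficient
$w_{0,0}$ is the marginal density of $\tG$, which is $A$ near $t_0$.

Take small disjoint closed discs $D_j$ centred at the $t_j$, whose boundaries avoid $E$. By
\eqref{lambda} there are paths $\pi_j$ in $\C\setminus(E\cup\Sigma)$ from $t_0$ to $\partial D_j$ such
that $A$, continued along $\pi_j$, changes after one turn around $\partial D_j$. The corresponding
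change of $W$ is thus a holomorphic function of $(t,c)$ that is not identically zero. So for all but
countably many small $c>0$ and for every $j$, the function $W(\cdot,c)$, continued along $\pi_j$,
changes after one turn around $\partial D_j$. This persists under small perturbations of $\pi_j$.

Fix such a $c$. A finite set outside which $W(\cdot,c)$ continues along all paths must then meet all
$\nu$ discs. By Lemma \ref{lem-few}, $\tg-c$ is Lefschetz. Consequently each $D_j$ contains a root of
$\Delta_{\tg-c}$. The leading coefficient $\disc(\tg_d)$ is nonzero and does not depend on $c$. Letting
$c\to0$, we see that $\Delta_{\tg}$ has degree $\nu$ and has a root in each $D_j$. The discs were
arbitrarily small, so its roots are $t_1,\ldots,t_\nu$.
\end{proof}

\subsection{Recovering the shape}\label{sec-proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
By Lemma \ref{lem-good}, $U_g$ is as large as claimed. Let $u\in U_g$, and let $\tG$, bounded by
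$\tg\in\cP$, have the same marginal as $G$. By Proposition \ref{prop-comp}, $\tg$ is Lefschetz with the
same set $\Sigma$. We use the same base point and paths for both polynomials, and we mark the objects
attached to $\tg$ with a tilde. Then \eqref{lambda} holds for both, with the same space $\Lambda$.

Let $v_j$ span $(M_j-1)\Lambda$. Let $\cE_k$ be the complex vector space of $\Q$-linear maps
$\psi:\Lambda\to\cO$ that commute with analytic continuation and satisfy, for all $v\in\Lambda$ and all
$j$,
\begin{align*}
&\psi(v)=O(|t-t_j|^{-1/2}),\qquad \psi(v_j)=O(|t-t_j|^{m/2-1})&&\text{near }t_j,\\
&\psi(v)=O(|t|^{k+m-d})&&\text{near }\infty.
\end{align*}
This space is defined by the marginal alone. By \eqref{lambda} and Proposition \ref{prop-periods},
composition with $V$ identifies $\cE_k$ with the space of sections $I^P$, $\deg P\leq k$, that vanish on
$K$. The same is true for $\tg$.

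By \eqref{good} there are $\psi_0\in\cE_0$ and $\psi_1,\ldots,\psi_m\in\cE_1$ with $\psi_0\circ V=I^1$ and
$\psi_k\circ V=I^{x_k}$. On the side of $\tg$ we must have
\[\psi_0\circ\tilde V=\lambda\tilde I^{1},\qquad \psi_k\circ\tilde V=\lambda\tilde I^{L_k},\]
for a constant $\lambda\neq0$ and complex affine functions $L_k$. Applying \eqref{loc1} to $g$ and to $\tg$
gives
\begin{equation}\label{ratio}
x_k(p_j)=\lim_{t\to t_j}\frac{\psi_k(v_j)(t)}{\psi_0(v_j)(t)}=L_k(\tilde p_j),
\qquad 1\leq j\leq\nu,\quad 1\leq k\leq m.
\end{equation}
So the affine map $T:=(t,L_1,\ldots,L_m)$ takes each $\tilde p_j$ to $p_j$. It is invertible because $Z$ lies
in no hyperplane. Complex conjugation preserves $Z$ and $\tilde Z$, and permutes both as it permutes
$\Sigma$. Hence $T$ agrees with its conjugate on $\tilde Z$, and so $T$ is real.

Since $T$ preserves $t$, both $g\circ T$ and $\nabla_x(g\circ T)$ vanish on $\tilde Z$. By Lemma
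\ref{lem-points}, $g\circ T$ is a nonzero multiple of $\tg$. Thus $T\tG$ is a shape bounded by $g$, and its
marginal density is $|\det T|\,A$. The function
\[\chi:=1_{T\tG}-|\det T|\,1_G\]
has zero marginal, so $\chi=0$ by Lemma \ref{lem-low}. Therefore $T\tG=G$ and $|\det T|=1$, and $T^{-1}$ is
the required $u$-shear.
\end{proof}

For $u\in U_g$, the proof says how the boundary is read off from the germ of $A$ at the left end point. The
space $\cE_0$ is a line $\C\psi_0$, and $\cE_1$ has dimension $n+1$. Complete $\psi_0,t\psi_0$ to a basis of
$\cE_1$ by any $\psi_1,\ldots,\psi_m$. The limits in \eqref{ratio} are the remaining coordinates of the points
$p_j$ in some complex affine coordinate system whose first coordinate is $t$. In that system $g$ is, up to a
factor, the only solution in $\cP$ of the linear equations $g(p_j)=0$, $\nabla_xg(p_j)=0$.

\begin{rem}
Some bound on the degree of $\tG$ is needed. The map $(t,x)\mapsto(t,x+t^2e)$, $e\in\R^m$, preserves the
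marginal, and for general $e$ it doubles the degree of the boundary. Exceptional directions do occur when
$n\geq3$. For a positive definite quartic form $h$, the shape $\{t^4+h(x)<1\}$ has the density
${\rm vol}\{h<1\}\,(1-t^4)^{m/4}$ on $[-1,1]$, which retains only one number from $h$.
\end{rem}

\subsection{Removing the shear}

\begin{cor}\label{cor-n}
Let $n\geq2$ and $d\geq3$. Below, ``determine'' means among all shapes of degree at most $d$.

{\rm (a)} Let $G$ be a shape bounded by a real nonsingular polynomial $g$ of degree $d$. For almost every
$(u_1,\ldots,u_{n+1})$, the marginals in these $n+1$ directions determine $G$.

{\rm (b)} For almost every real polynomial $g$ of degree $d$, the $n$ coordinate marginals determine every shape
bounded by $g$.
\end{cor}
\begin{proof}
A smooth projective hypersurface of degree at least $3$ and of positive dimension has only finitely many
projective automorphisms; see e.g.\ \cite{mm}. Since $\partial G$ is Zariski dense in $X$, the group $\mathcal G$
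of affine symmetries of $G$ is finite.

(a) We may assume that all $u_i$ belong to $U_g$ and that $u_1,\ldots,u_n$ is a basis. A shape $\tG$ with the same
marginals has the same centroid as $G$, which we take as the origin. By Theorem \ref{th-main}, $\tG=T_iG$ for
linear maps $T_i$ with $T_i^\top u_i=u_i$. Then $\sigma_i:=T_i^{-1}T_1$ belongs to $\mathcal G$, and
$T_1^\top u_i=\sigma_i^\top u_i$. Write $u_{n+1}=w_1+\cdots+w_n$ with $w_i\in\R u_i$. Applying $T_1^\top$ gives
\[\sum_{i=1}^n(\sigma_i-\sigma_{n+1})^\top w_i=0.\]
Unless all $\sigma_i$ are equal, this is one of finitely many nontrivial linear conditions on $(w_1,\ldots,w_n)$,
and almost no choice of directions satisfies any of them. So all $\sigma_i$ equal $\sigma_1$, the identity. Then
$T_1^\top$ fixes a basis, and $\tG=G$.

(b) Suppose that $g$ is nonsingular, that $X$ has no affine symmetry except the identity, and that the coordinate
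directions belong to $U_g$. The $n$ shears given by Theorem \ref{th-main} then coincide. This common map preserves
every coordinate, so $\tG=G$.

It remains to see that almost every $g$ has these properties. Start from any real nonsingular polynomial. Almost
every real hyperplane is transversal to its projective hypersurface and is moved by each of the finitely many
nontrivial automorphisms. Send such a hyperplane to infinity. By Lemma \ref{lem-good}, almost every choice of
coordinate directions is then suitable. So the properties hold after almost every transformation in
$GL_{n+1}(\R)$. These transformations act linearly on the coefficients, and Fubini's theorem completes the proof.
\end{proof}

The numbers of directions cannot be lowered. With fewer than $n$ directions, some translation goes undetected. If
$G=-G$, then changing the sign of one of $n$ linear coordinates preserves all $n$ marginals, and for general
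coordinates it moves $G$. So $n+1$ directions are needed in (a).

\subsection{Finitely many moments}

By the next result, Theorem \ref{th-main} and Corollary \ref{cor-n} remain true when each marginal is replaced by
finitely many of its moments.

\begin{thm}\label{th-finite}
{\rm (a)} There is an integer $N$, depending only on $n$ and $d$, with the following property. If $G$ and $\tG$ are
shapes of degree at most $d$ and $y_k(G,u)=y_k(\tG,u)$ for $0\leq k\leq N$, then they have the same marginal in the
direction $u$.

{\rm (b)} If both shapes are bounded by polynomials of degree $d$ for which $u$ is Lefschetz, one may take
$N=9d(d-1)^{2n-2}$.
\end{thm}
\begin{proof}
(a) By cylindrical decomposition, the shapes of degree at most $d$ belong to finitely many semialgebraic families.
The volume of the members of such a family is a polynomial in globally subanalytic functions of the parameters and
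their logarithms \cite{clr}. So $A-\tilde A$, as a function of $t$ and of the parameters, is definable in the
structure $\R_{\rm an,exp}$, which is o-minimal \cite{dm}. The number of components of the sets $\{A>\tilde A\}$ and
$\{A<\tilde A\}$ is therefore bounded in terms of $n$ and $d$. Hence there is a nonzero polynomial $p(t)$, of degree at
most some $N(n,d)$, with $p\,(A-\tilde A)\geq0$. The hypothesis gives $\int p\,(A-\tilde A)\,dt=0$, so $A=\tilde A$
almost everywhere.

(b) Suppose that $A\neq\tilde A$ and that the moments agree up to order $N$. Then
\[S(\zeta):=\int\frac{A(t)-\tilde A(t)}{\zeta-t}\,dt\]
is not identically zero and is $O(|\zeta|^{-N-2})$ at infinity. On each interval of
$\R\setminus(\Sigma\cup\tilde\Sigma)$, the continuous function $A-\tilde A$ has the form
$V_\gamma-\tilde V_{\tilde\gamma}$. By \eqref{deriv} and \eqref{loc2}, these periods are bounded near the singular points
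and $A-\tilde A$ is H\"older continuous. So $S$ is bounded on $\C\setminus\R$. It continues across each of the intervals,
changing by $\pm2\pi i(A-\tilde A)$.

At a regular point of the upper half plane, let $\mathcal S$ be the complex span of the germs of $S$ and of all
$V_\gamma$ and $\tilde V_{\tilde\gamma}$. It has dimension $r\leq2b+1$ and is invariant under continuation in
$\C\setminus(\Sigma\cup\tilde\Sigma)$. Its elements are bounded in sectors at the finite singular points, and are
$O(|\zeta|^m)$ at infinity. Let $\mathcal W\not\equiv0$ be the Wronskian of a basis of $\mathcal S$ that contains $S$. By
\eqref{pl} the local monodromies have eigenvalues $\pm1$, so $\mathcal W^2$ is single valued.

Let the point $\tau$ belong to $e_\tau\in\{1,2\}$ of the two sets $\Sigma,\tilde\Sigma$. By \eqref{pl}, the elements of
$\mathcal S$ that are single valued near $\tau$ form a subspace of codimension at most $1+e_\tau$. They are holomorphic at
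$\tau$. For the other elements, Cauchy's estimates bound the derivatives of order less than $r$ by
$O(|\zeta-\tau|^{1-r})$. Hence
\[\mathcal W^2\prod_\tau(\zeta-\tau)^{2(1+e_\tau)(r-1)}\]
is a nonzero entire function, and so it does not tend to zero at infinity. But $\sum_\tau(1+e_\tau)\leq4\nu$, and
$\mathcal W=O(|\zeta|^{m(r-1)-N-2})$ at infinity. Since $2m\leq\nu$, we conclude that
\[N+2\leq(4\nu+m)(r-1)\leq9\,b\,\nu=9d(d-1)^{2n-2}.\qedhere\]
\end{proof}

\end{document}
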